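\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}

\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\bt}{bot}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\GW}{GW}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Layers and optimal mean square stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine how stable a hierarchical clustering method can be in the mean square, or Gromov-Wasserstein, sense if it leaves ultrametrics unchanged. On $n$ points, the best Lipschitz constant has order exactly $\sqrt{\log n}$. For spaces of diameter at most $1$ and any size, the best modulus of continuity has order exactly $\delta\sqrt{\log(1/\delta)}$. A single method with no tuning parameters attains both rates. It is constructed by grading layers by cardinality.

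We also show that no such method has a Lipschitz constant independent of $n$ in $L^{p}$ for any $1<p<\infty$, and that no isometry invariant one is uniformly stable in the Prokhorov sense.
\end{abstract}

\section*{Introduction}

Suppose that $X$ is a finite set, with a probability measure $\mu$ which gives every point positive mass. For the uniform measure, mass is normalized cardinality.

A {\it dissimilarity} on $X$ is a symmetric function $d: X \times X \to \mathbb{R}$. A {\it hierarchy} is a dissimilarity $u$ such that
\begin{equation*}
u(x,z) \leq \max(u(x,y),u(y,z))
\end{equation*}
for all $x,y,z$. The non-empty sets $[x]_{s} = \{y : u(x,y) \leq s\}$ are the {\it clusters} of $u$ at the parameter $s$. Any two clusters are nested or disjoint. The point $x$ first appears at the parameter $u(x,x)$, which is the smallest entry in its row.

Ultrametrics are hierarchies. So is the HDBSCAN hierarchy of a finite metric space \cite{CMS}, for which $u(x,y)$ is the least $s$ such that $x$ and $y$ lie in one component of the degree Rips complex $L_{s,k}(X)$.

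Following Jardine \cite{J}, a {\it layer} is a cluster $Q$, together with the interval of parameters over which this same set is a cluster. If $\ell(Q)$ is the length of that interval, then
\begin{equation*}
u = \max u - \sum_{Q \neq X} \ell(Q)\, 1_{Q \times Q}.
\end{equation*}
The mean square distance $\Vert u-u' \Vert$, taken in $L^{2}(\mu \times \mu)$, therefore sees both the lengths and the cardinalities of layers.
\medskip

Jardine uses cardinality arguments to control the parameters at which layers begin, for inclusions $X \subset Y$ which are close in a Hausdorff sense. See also \cite{Ad}. One would like the layers to be stable as well when a small part of the data is badly wrong.

This fails for HDBSCAN. Take two groups of $n/2$ points, with distance $1$ inside each group and distance $2$ between them, and lower a single distance from $2$ to $1$. For every $k<n/2$ the two large layers disappear. The input has moved by $\sqrt{2}/n$ in mean square, and the output has moved by $1/\sqrt{2}$.

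This paper finds the best behaviour that any method can have. The only requirement on the method is that it should return an ultrametric unchanged. The answer, which is Corollary \ref{cor opt}, is the following:
\begin{quote}
{\it The least Lipschitz constant of a retraction from the metrics on $n$ points onto the ultrametrics, for the mean square distance, lies between $c\sqrt{\log n}$ and $C\sqrt{\log n}$, where $c,C>0$ are absolute constants.}
\end{quote}

The upper bound is Theorem \ref{th main}. It gives one rule $H$, defined for all dissimilarities and all measures, which fixes every hierarchy and satisfies
\begin{equation}\label{eq intro}
\Vert H(d)-H(d') \Vert \leq C\delta\sqrt{\log\big(1+\min(n,D/\delta)\big)}, \qquad \delta = \Vert d-d' \Vert.
\end{equation}
Here all masses are at least $1/n$, and the values of $d$ and $d'$ lie in an interval of length $D$. The two data sets can be different, in which case (\ref{eq intro}) holds along every coupling, and hence for the Gromov-Wasserstein distance \cite{M,MMWW}.

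In particular, if $X \subset Y$ are metric spaces of diameter at most $D$ and a fraction $t$ of the points of $Y$ are new, then the hierarchy moves by at most $CD\sqrt{t\log(1+1/t)}$, wherever the new points are placed. Corollary \ref{cor layers} turns such estimates into a statement about individual layers.

The lower bound is Theorem \ref{th lower}. It shows that (\ref{eq intro}) is sharp in both $n$ and $\delta$, even if the outputs are only compared by Gromov-Wasserstein distance. In $L^{p}$, for $1<p<\infty$, it gives a lower bound of order $(\log n)^{1-1/p}$.

One could ask for more, namely that the output should be uniformly close after a small set of points is discarded. Theorem \ref{th prok} says that this is impossible for isometry invariant methods.

I do not determine the exact order for finite $p \neq 2$. The constant $C$ that comes out of the proof is very large, and no claim is made for $H$ as a practical algorithm.
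\medskip

For the supremum norm, single linkage is a retraction with constant $1$. This is the stability theorem of Carlsson and M\'emoli \cite{CM}, who also observe that average and complete linkage are unstable. The sensitivity of single linkage to a few altered distances is studied in \cite{MRR}. Blumberg and Lesnick \cite{BL} and Rolle and Scoccola \cite{RS} obtain robustness to outliers by keeping density as a second parameter, or by choosing a slice of the resulting family. Their constructions are not retractions onto ultrametrics.

Ailon and Charikar \cite{AC} find an ultrametric whose least squares error is within a factor $O(\sqrt{\log n \log\log n})$ of the optimum, and Cohen-Addad et al.\ \cite{CD} achieve a constant factor in $L^{1}$. These results say nothing about continuity. Kovalev \cite{K1,K2} constructs Lipschitz retractions for flat clustering, where the target is a space of finite subsets.
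\medskip

The construction of $H$ has three steps. Section 1 splits a dissimilarity into pieces, which for a hierarchy collect the layers of approximately one cardinality. Section 2 repairs each piece separately. Section 3 makes the repaired pieces fit together, starting with the smallest cardinality, by solving one convex minimization problem for each piece.

There are about $\log n$ pieces, so a constant loss at each stage would compound to a power of $n$. This is avoided in Section 4. The minimization at stage $j$ is given strength about $1/\sqrt{j}$, and any error which it passes to the output is paid for by a decrease in the error which it passes to the next stage.

Several ingredients are borrowed. The averaged neighbour distances of Section 1 are relatives of the core distances of \cite{CMS} and the distance to a measure of \cite{CCM}. The use of nearly isolated near-cliques goes back to \cite{BBC}, and such sets are assembled from the bottom up in \cite{CD}. The functional of Section 3 is that of convex clustering \cite{HJBV}, and its penalty term also drives the flow in \cite{K1}.

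\section{Layer decompositions}

Integrals and norms on $X$ and $X \times X$ are taken with respect to $\mu$ and $\mu \times \mu$. The letter $C$ denotes an absolute constant, which can change from line to line. Write $t_{+} = \max(t,0)$.

Suppose that $\phi$ is a function on a finite probability space, and let $\phi^{\ast}$ be its non-increasing rearrangement on $(0,1)$. For $0 \leq \alpha < \beta \leq 1$, set
\begin{equation*}
\tp_{\alpha,\beta}(\phi) = \frac{1}{\beta-\alpha}\int_{\alpha}^{\beta}\phi^{\ast},
\qquad \bt_{\alpha,\beta}(\phi) = -\tp_{\alpha,\beta}(-\phi).
\end{equation*}
If $t = \tp_{\alpha,\beta}(\phi)$, then
\begin{equation}\label{eq mass}
\mu\{\phi > t\} \leq \beta \quad \text{and} \quad \mu\{\phi \geq t\} \geq \alpha.
\end{equation}
Rearrangement is a contraction in $L^{2}$, so that
\begin{equation}\label{eq window}
(\beta-\alpha)\,\vert \tp_{\alpha,\beta}(\phi)-\tp_{\alpha,\beta}(\psi)\vert^{2}
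\leq \int_{\alpha}^{\beta}\vert \phi^{\ast}-\psi^{\ast}\vert^{2} \leq \Vert \phi-\psi \Vert^{2}.
\end{equation}

In this section and the next, Lipschitz estimates are proved by moving the input along a line segment. All functions that appear are then continuous and piecewise linear in time, and a dot denotes the time derivative. We discard finitely many times, so that the derivatives exist and functions with equal values have equal derivatives. In particular, a non-negative function has derivative zero wherever it vanishes.
\medskip

Fix $q = 1+10^{-5}$, and set $m_{j} = \frac{2}{3}q^{-j}$ for $j \geq 0$. Observe that large $j$ means small mass. For a dissimilarity $d$, define
\begin{equation*}
\begin{aligned}
\tau_{j}(x) &= \bt_{m_{j},qm_{j}}\big(d(x,\cdot)\big),\\
\sigma_{j}(x) &= \bt_{0,m_{j}}\big(\max(d(x,\cdot),\tau_{j}(\cdot))\big),\\
t_{j}(x) &= \min(\tau_{j}(x),\sigma_{j}(x)).
\end{aligned}
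\end{equation*}
All three are non-increasing in $j$, and (\ref{eq mass}) gives
\begin{equation}\label{eq ball}
\mu\{y : d(x,y) < \tau_{j}(x)\} \leq qm_{j}, \qquad \mu\{y : d(x,y) \leq \tau_{j}(x)\} \geq m_{j}.
\end{equation}
The {\it layer decomposition} of $d$ consists of the function $h = t_{0}$ and the matrices
\begin{equation*}
a_{j}(x,y) = \big(t_{j-1}(x) - \max(d(x,y),t_{j}(x))\big)_{+}, \qquad j \geq 1.
\end{equation*}
By (\ref{eq ball}), each row of $a_{j}$ is supported on a set of mass at most $q^{2}m_{j}$. Thus, if the values of $d$ lie in an interval of length $D$, then
\begin{equation}\label{eq small}
\Vert a_{j} \Vert \leq q\sqrt{m_{j}}\,D.
\end{equation}
If every point has mass at least $qm_{J}$, then $t_{j}(x) = \min_{y}d(x,y)$ for $j \geq J$, and so $a_{j}=0$ for $j>J$.

\begin{lemma}\label{lem analysis}
The layer decompositions of dissimilarities $d$ and $d'$ on $X$ satisfy
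\begin{equation*}
\Vert h-h' \Vert^{2} + \sum_{j \geq 1}\Vert a_{j}-a'_{j} \Vert^{2} \leq C\Vert d-d' \Vert^{2}.
\end{equation*}
\end{lemma}

\begin{proof}
The intervals $(m_{j},qm_{j})$ are disjoint, so (\ref{eq window}) gives $\sum_{j} m_{j}\Vert \dot{\tau}_{j} \Vert^{2} \leq C\Vert \dot{d} \Vert^{2}$.

The number $\bt_{0,m}(\phi)$ is the minimum of $m^{-1}\int \chi\phi$ over functions $0 \leq \chi \leq 1$ with integral $m$. Its derivative is therefore at most $\tp_{0,m}(\vert \dot{\phi} \vert)$ in absolute value. The derivative of $\max(d(x,y),\tau_{j}(y))$ is $\dot{\tau}_{j}(y)$ if $d(x,y)<\tau_{j}(y)$, and is $\dot{d}(x,y)$ otherwise. It follows that
\begin{equation*}
m_{j}\dot{\sigma}_{j}(x)^{2} \leq 2m_{j}\tp_{0,m_{j}}\big(\vert \dot{d}(x,\cdot) \vert\big)^{2}
+ 2\int_{\{y\,:\,d(x,y)<\tau_{j}(y)\}}\dot{\tau}_{j}(y)^{2}.
\end{equation*}
The integral over $x$ of the last term is at most $2qm_{j}\Vert \dot{\tau}_{j} \Vert^{2}$, by (\ref{eq ball}) and the symmetry of $d$. For the other term, Hardy's inequality gives
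\begin{equation*}
\sum_{j}(m_{j}-m_{j+1})\tp_{0,m_{j}}(\psi)^{2} \leq \int_{0}^{1}\tp_{0,\alpha}(\psi)^{2}\,d\alpha \leq 4\Vert \psi \Vert^{2}
\end{equation*}
for every $\psi \geq 0$. We conclude that $\sum_{j \geq 0} m_{j}\Vert \dot{t}_{j} \Vert^{2} \leq C\Vert \dot{d} \Vert^{2}$, which takes care of $h$.

The derivative $\dot{a}_{j}(x,y)$ vanishes off the support of $a_{j}$. On that support it is $\dot{t}_{j-1}(x)-\dot{t}_{j}(x)$, unless $t_{j}(x)<d(x,y)<t_{j-1}(x)$, when it is $\dot{t}_{j-1}(x)-\dot{d}(x,y)$. The second case occurs for at most one $j$. The bound on the supports of the rows now gives $\sum_{j}\Vert \dot{a}_{j} \Vert^{2} \leq C\Vert \dot{d} \Vert^{2}$.
\end{proof}

Suppose given a family of disjoint subsets of $X$, called {\it blocks}, and a function $f \geq 0$ which vanishes outside them. Write $f \wedge f$ for the matrix whose $(x,y)$ entry is $\min(f(x),f(y))$ if $x$ and $y$ lie in a common block, and is $0$ otherwise.

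Say that a matrix is {\it $m$-regular} if it has the form $f \wedge f$, where each block $A$ has mass at most $q^{2}m$, the function $f$ is positive on $A$, and the maximum of $f$ on $A$ is attained on a set of mass at least $m$.

\begin{lemma}\label{lem exact}
The layer decomposition of a hierarchy $u$ has the following properties:
\begin{itemize}
\item[1)] The matrix $a_{j}$ is $m_{j}$-regular.
\item[2)] If $a_{j}(x,y)>0$, then $h(x)=h(y)$, and $a_{i}(x,\cdot)=a_{i}(y,\cdot)$ for $1 \leq i<j$.
\item[3)] $u(x,y) = \max(h(x),h(y)) - \sum_{j}a_{j}(x,y)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that $t_{j}(x) \leq s$ if and only if $[x]_{s}$ contains a point $y$ with $\tau_{j}(y) \leq s$.

If $\tau_{j}(x) \leq s$, take $y=x$. If $\sigma_{j}(x) \leq s$, take $y$ to minimize $\max(u(x,y),\tau_{j}(y))$.

Conversely, suppose that $y$ is such a point. Let $r$ be least such that $\mu([y]_{r}) \geq m_{j}$. Then $r \leq s$, by (\ref{eq ball}). Every $z \in [y]_{r}$ has the same clusters as $y$ at all parameters from $r$ on, and so $\tau_{j}(z) \leq \tau_{j}(y) \leq s$. These points $z$ lie in $[x]_{s}$ and have total mass at least $m_{j}$. Thus, $\sigma_{j}(x) \leq s$.

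The condition $t_{j}(x) \leq s$ therefore depends only on the pair $(s,[x]_{s})$, and it implies that $\mu([x]_{s}) \geq m_{j}$. Say that a cluster $Q$ at the parameter $s$ has {\it class $j$} if $t_{j} \leq s<t_{j-1}$ on $Q$. In that case $m_{j} \leq \mu(Q) \leq q^{2}m_{j}$, by (\ref{eq ball}). The definition of $a_{j}$ says that
\begin{equation*}
a_{j} = \sum_{Q}\ell_{j}(Q)\,1_{Q \times Q},
\end{equation*}
where $\ell_{j}(Q)$ is the length of the set of parameters at which $Q$ is a cluster of class $j$. Take the maximal sets $Q$ with $\ell_{j}(Q)>0$ as blocks. The sets $Q$ with $\ell_{j}(Q)>0$ inside one block form a chain, because $2m_{j}>q^{2}m_{j}$. Statement 1) follows, with $f = \sum_{Q}\ell_{j}(Q)1_{Q}$.

For 2), suppose that $x$ and $y$ lie in a cluster of class $j$ at $s$. They have the same clusters from $s$ on, and so $t_{i}(x)=t_{i}(y)>s$ for $0 \leq i<j$. We also have $\max(u(x,z),s)=\max(u(y,z),s)$ for all $z$. The claim follows.

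For 3), the sum telescopes to $(h(x)-u(x,y))_{+}$, since $t_{j}(x)=u(x,x)$ for large $j$. It suffices to show that
\begin{equation*}
\max(h(x),h(y)) = \max(h(x),u(x,y)).
\end{equation*}
If $s$ is the left side, then $[x]_{s}$ and $[y]_{s}$ have mass at least $2/3$, so they coincide and $u(x,y) \leq s$. If $s$ is the right side, then $[y]_{s}=[x]_{s}$, so that $h(y) \leq s$.
\end{proof}

\section{Blocks}

Fix $m=m_{j}$ for some $j \geq 1$, and write $\bar{m}=q^{3}m$. Suppose that $M$ is any real matrix on $X \times X$. We shall extract a family of blocks from $M$. The matrix need not be symmetric, and it is important that points with equal rows should be treated alike.

Set
\begin{equation*}
\theta(x) = \tp_{q^{2}m,\bar{m}}\big(M(x,\cdot)_{+}\big), \qquad
\theta'(y) = \tp_{q^{2}m,\bar{m}}\big(M(\cdot,y)_{+}\big),
\end{equation*}
and let $R(x,y) = (M(x,y)-\theta(x)-\theta'(y))_{+}$. By (\ref{eq mass}), every row and every column of $R$ is supported on a set of mass at most $\bar{m}$. Write $N(x)$ for the support of $R(x,\cdot)$.

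Define a function $T_{x}$ on $X \times X$ and a number $f_{0}(x)$ by
\begin{equation*}
T_{x}(y,z) = \min(R(x,y),R(x,z),R(y,z)), \qquad f_{0}(x) = \tp_{m^{2}/q,\,m^{2}}(T_{x}).
\end{equation*}
Say that $x$ is {\it active} if $f_{0}(x)>0$.

\begin{lemma}\label{lem gap}
Suppose that $x$ and $x'$ are active. Then $\mu(N(x)) \geq (1-10^{-4})\bar{m}$, and $\mu(N(x) \cap N(x'))$ is either at most $0.02\,\bar{m}$ or at least $0.98\,\bar{m}$. The second alternative is an equivalence relation on the active points, and its classes have mass at most $1.03\,m$.
\end{lemma}

\begin{proof}
The support of $T_{x}$ has mass at least $m^{2}/q$, by (\ref{eq mass}). This means that
\begin{equation*}
\int_{N(x)}\mu(N(x) \cap N(y))\,d\mu(y) \geq q^{-7}\bar{m}^{2} \geq (1-10^{-4})\bar{m}^{2}.
\end{equation*}
The integrand is at most $\bar{m}$, which gives the first claim. By Markov's inequality, we have $\mu(N(x) \cap N(y)) \geq 0.99\,\bar{m}$ for all $y \in N(x)$ outside a set of mass at most $0.01\,\bar{m}$.

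If $\mu(N(x) \cap N(x'))>0.02\,\bar{m}$, then some $y$ has this property for both $x$ and $x'$. It follows that $\mu(N(x) \cap N(x')) \geq 0.98\,\bar{m}$. Two successive overlaps of this size give an overlap of at least $0.96\,\bar{m}$, so the relation is transitive.

If $A$ is the class of $x$, then the bound on the columns of $R$ gives
\begin{equation*}
0.98\,\bar{m}\,\mu(A) \leq \int_{A}\mu(N(x) \cap N(x'))\,d\mu(x') \leq \bar{m}^{2},
\end{equation*}
and so $\mu(A) \leq 1.03\,m$.
\end{proof}

These equivalence classes are the {\it blocks of $M$}. If $\phi \geq 0$ vanishes at the inactive points, define $\cp\phi$ to be zero at those points, and set
\begin{equation*}
(\cp\phi)(x) = \min\big(\phi(x),\tp_{0.9m,\,m}(\phi 1_{A})\big)
\end{equation*}
for $x$ in a block $A$. Given also a function $\rho \geq 0$ on $X$, define
\begin{equation*}
\begin{aligned}
f &= \cp f_{0}, & W(M) &= f \wedge f,\\
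g &= \cp\big((f-10\rho)_{+}\big), \qquad & B(M,\rho) &= g \wedge g.
\end{aligned}
\end{equation*}

\begin{lemma}\label{lem blocks}
These constructions have the following properties:
\begin{itemize}
\item[1)] If $M$ is $m$-regular, then $W(M)=B(M,0)=M$.
\item[2)] If $M$ has equal rows at $x$ and $x'$, then so does $W(M)$. If also $\rho(x)=\rho(x')$, then so does $B(M,\rho)$.
\item[3)] The functions $f$, $g$, $W$ and $B$ are continuous in $(M,\rho)$. Along a segment they are piecewise linear, the blocks are piecewise constant, and
\begin{equation*}
m\Vert \dot{g} \Vert^{2} \leq C\big(\Vert \dot{M} \Vert^{2}+m\Vert \dot{\rho} \Vert^{2}\big).
\end{equation*}
\item[4)] There is an absolute constant $C_{0}$ with $\Vert W(M)-W(M') \Vert \leq C_{0}\Vert M-M' \Vert$.
\end{itemize}
\end{lemma}

\begin{proof}
If $M$ is $m$-regular, then $\theta=\theta'=0$ and $R=M$. For $x$ in a block $A$ of the regular presentation, $N(x)=A$, and $T_{x}$ attains its maximum $M(x,x)$ on a set of mass at least $m^{2}$. We therefore recover the given blocks and the given function, which is fixed by $\cp$. This proves 1).

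For 2), observe that $\theta(x)$, $R(x,\cdot)$ and $T_{x}$ depend on $x$ only through the row $M(x,\cdot)$.

The functions $R$ and $f_{0}$ are continuous. Suppose that $M'$ is close to $M$. Positive entries of $R$ stay positive, so every active point $x$ stays active and $N(x)$ can only grow. By Lemma \ref{lem gap}, it grows by a set of mass at most $10^{-4}\bar{m}$. The gap in that lemma then shows that the equivalence relation on the old active points is unchanged. Thus, a block of $M'$ consists of at most one block of $M$, together with points at which $f_{0}$ is close to zero. The continuity of $f$, $g$, $W$ and $B$ follows.

Along a segment, the sets $N(x)$ and the set of active points change only finitely often. The blocks are constant between changes, and there all of the operations are piecewise linear.

By (\ref{eq window}), $m(\Vert \dot{\theta} \Vert^{2}+\Vert \dot{\theta}' \Vert^{2}) \leq C\Vert \dot{M} \Vert^{2}$. The derivative $\dot{R}$ vanishes off the support of $R$, whose rows and columns have mass at most $\bar{m}$. It follows that $\Vert \dot{R} \Vert \leq C\Vert \dot{M} \Vert$.

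The derivative $\dot{T}_{x}(y,z)$ vanishes unless all three of $R(x,y)$, $R(x,z)$ and $R(y,z)$ are positive, and then it is the derivative of one of them. When any two of $x,y,z$ are fixed, the third is confined to a set of mass at most $\bar{m}$. Using (\ref{eq window}) again, we find that
\begin{equation*}
m^{2}\Vert \dot{f}_{0} \Vert^{2} \leq C\int \Vert \dot{T}_{x} \Vert^{2}\,d\mu(x) \leq C\bar{m}\Vert \dot{R} \Vert^{2}.
\end{equation*}
Blocks have mass at most $1.03\,m$, so (\ref{eq window}) also shows that $\cp$ increases the norm of a derivative by at most a constant factor. Thus, $m\Vert \dot{f} \Vert^{2} \leq C\Vert \dot{M} \Vert^{2}$, and the estimate for $\dot{g}$ follows. Finally, $\Vert \dot{W} \Vert^{2} \leq Cm\Vert \dot{f} \Vert^{2}$, which gives 4).
\end{proof}

\section{The retraction}

Keep the notation of the last section, and write $W=W(M)$. Suppose that $E$ is a finite dimensional Euclidean space and that $\kappa>0$, and set $\lambda=\kappa/\sqrt{m}$. For a function $v: X \to E$, let $P_{W}v$ be the unique function $w: X \to E$ which minimizes
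\begin{equation}\label{eq prox}
\frac{1}{2}\Vert w-v \Vert^{2}+\frac{\lambda}{2}\iint W(x,y)\,\vert w(x)-w(y) \vert.
\end{equation}
The displacement $b=v-w$ is a subgradient of the second term at $w$, so that
\begin{equation}\label{eq force}
b(x) = \lambda\int W(x,y)\,\xi(x,y)\,d\mu(y).
\end{equation}
Here $\xi(y,x)=-\xi(x,y)$ and $\vert \xi \vert \leq 1$, and $\xi(x,y)$ is the unit vector in the direction of $w(x)-w(y)$ whenever that difference is non-zero. Equivalently,
\begin{equation}\label{eq test}
\int \langle b,z \rangle = \frac{\lambda}{2}\iint W(x,y)\,\langle \xi(x,y),z(x)-z(y) \rangle
\end{equation}
for all $z: X \to E$.

\begin{lemma}\label{lem prox}
Suppose that $W=W(M)$ and $W'=W(M')$. Then we have the following:
\begin{itemize}
\item[1)] $\Vert P_{W}v-P_{W}v' \Vert^{2}+\Vert (v-P_{W}v)-(v'-P_{W}v') \Vert^{2} \leq \Vert v-v' \Vert^{2}$.
\item[2)] $\Vert P_{W}v-P_{W'}v \Vert \leq 2\kappa\Vert W-W' \Vert$.
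\item[3)] If $v$ and the rows of $W$ are constant on the parts of a partition of $X$, then so is $P_{W}v$.
\item[4)] If $v(x)=v(y)$ whenever $W(x,y)>0$, then $P_{W}v=v$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement 1) is the standard inequality for proximal maps \cite{Mo}. It amounts to the monotonicity relation $\int \langle b-b',w-w' \rangle \geq 0$, which follows from (\ref{eq test}).

For 2), write $w=P_{W}v$, $w'=P_{W'}v$ and $z=w-w'=b'-b$. We have
\begin{equation*}
W\xi-W'\xi' = W(\xi-\xi')+(W-W')\xi',
\end{equation*}
and $\langle \xi(x,y)-\xi'(x,y),z(x)-z(y) \rangle \geq 0$. The rows of $W-W'$ have supports of mass at most $2.06\,m$, so (\ref{eq test}) gives
\begin{equation*}
\Vert z \Vert^{2} \leq \lambda\iint \vert W(x,y)-W'(x,y) \vert\,\vert z(x) \vert
\leq \lambda\sqrt{2.06\,m}\,\Vert W-W' \Vert\,\Vert z \Vert.
\end{equation*}

In the situation of 3), averaging $w$ over the parts increases neither term of (\ref{eq prox}), by Jensen's inequality. The minimizer is unique, so it equals its average. In the situation of 4), the functional vanishes at $w=v$.
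\end{proof}

The next result says that the points of a block which have not moved far are fused exactly.

\begin{lemma}\label{lem fuse}
Suppose that $w=P_{W}v$, and set $\rho=\vert v-w \vert/(\kappa\sqrt{m})$. If the $(x,y)$ entry of $B(M,\rho)$ is positive, then $w(x)=w(y)$.
\end{lemma}

\begin{proof}
Observe that $\vert b \vert=\lambda m\rho$. Suppose that $A$ is a block on which $g$ is not identically zero, and write $F=\tp_{0.9m,\,m}(f_{0}1_{A})$. Then $F>0$ and $f \leq F$ on $A$.

By (\ref{eq mass}), each of the conditions $f=F$ and $10\rho<f$ holds on a subset of $A$ of mass at least $0.9\,m$. Let $G \subset A$ be the set on which both hold. Since $\mu(A) \leq 1.03\,m$, we have
\begin{equation*}
\mu(G) \geq 0.77\,m, \qquad \mu(A \setminus G) \leq 0.26\,m.
\end{equation*}

Let $c$ be the mean of $w$ on $G$, and put $z=(w-c)1_{G}$ in (\ref{eq test}). The weight $W$ equals $F$ on $G \times G$, and is at most $F$ on $A \times A$. It follows that
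\begin{equation*}
\begin{aligned}
\int_{G}\langle b,w-c \rangle
&\geq \frac{\lambda F}{2}\iint_{G \times G}\vert w(x)-w(y) \vert-\lambda F\mu(A \setminus G)\int_{G}\vert w-c \vert\\
&\geq \lambda F\Big(\frac{\mu(G)}{2}-\mu(A \setminus G)\Big)\int_{G}\vert w-c \vert
\ \geq\ 0.125\,\lambda mF\int_{G}\vert w-c \vert.
\end{aligned}
\end{equation*}
But $\vert b \vert<0.1\,\lambda mF$ on $G$. Thus, $w=c$ on $G$.

Now suppose that $x \in A$ and $w(x) \neq c$. For $y \in G$, the vectors $\xi(x,y)$ are all the same unit vector, and $W(x,y)=f(x)$. For all other $y$ we have $W(x,y) \leq f(x)$. Then (\ref{eq force}) gives
\begin{equation*}
\vert b(x) \vert \geq \lambda f(x)\big(\mu(G)-\mu(A \setminus G)\big) \geq \lambda mf(x)/2,
\end{equation*}
so that $g(x)=0$. We have shown that $w=c$ at all points of $A$ where $g>0$.
\end{proof}

We can now define the clustering method. Write $E_{j}=\mathbb{R} \oplus L^{2}(X)^{j}$. A function $X \to E_{j}$ is the same thing as a real function on $X$ together with a list of $j$ matrices, where the value at $x$ records the rows at $x$. Set
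\begin{equation*}
\kappa_{j} = \frac{1}{2C_{0}\sqrt{2j}}.
\end{equation*}

Start with any function $v_{J}: X \to E_{J}$. For $j=J,\dots,1$, write $v_{j}=(\tilde{v}_{j},M_{j})$, where $M_{j}$ is the last matrix in the list and $\tilde{v}_{j}$ takes values in $E_{j-1}$. Using the mass $m_{j}$ and the strength $\kappa_{j}$, define
\begin{equation*}
W_{j}=W(M_{j}), \quad v_{j-1}=P_{W_{j}}\tilde{v}_{j}, \quad
\rho_{j}=\frac{\vert \tilde{v}_{j}-v_{j-1} \vert}{\kappa_{j}\sqrt{m_{j}}}, \quad B_{j}=B(M_{j},\rho_{j}).
\end{equation*}
The process ends with a real function $v_{0}$, and we set
\begin{equation}\label{eq Phi}
\Phi_{J}(v_{J})(x,y) = \max(v_{0}(x),v_{0}(y))-\sum_{j=1}^{J}B_{j}(x,y).
\end{equation}

If $M_{J}=0$ then the first stage does nothing, so that $\Phi_{J}(\tilde{v},0)=\Phi_{J-1}(\tilde{v})$. For a dissimilarity $d$ with layer decomposition $(h,a_{1},a_{2},\dots)$, it follows that
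\begin{equation*}
H_{J}(d) = \Phi_{J}(h,a_{1},\dots,a_{J})
\end{equation*}
is independent of $J$ for large $J$. This common value is $H(d)$.

\begin{lemma}\label{lem retract}
The rule $H$ has the following properties:
\begin{itemize}
\item[1)] $H(d)$ is a hierarchy for every dissimilarity $d$.
\item[2)] $H(u)=u$ for every hierarchy $u$.
\item[3)] $H$ commutes with pullback along measure preserving maps $Z \to X$ of finite probability spaces. In particular, it is invariant under relabelling.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $i \geq 1$ and $v_{i}(x)=v_{i}(y)$. Lemmas \ref{lem blocks} and \ref{lem prox} show in turn that $W_{i}$ has equal rows at $x$ and $y$, that $v_{i-1}(x)=v_{i-1}(y)$, that $\rho_{i}(x)=\rho_{i}(y)$, and that $B_{i}$ has equal rows at $x$ and $y$.

Write $u_{j}$ for the right side of (\ref{eq Phi}) with the sum stopped at $j$. If $B_{j}(x,y)>0$, then $v_{j-1}(x)=v_{j-1}(y)$ by Lemma \ref{lem fuse}. The last paragraph then shows that $u_{j-1}$ has equal rows at $x$ and $y$.

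The function $u_{0}$ is a hierarchy. Assume that $u_{j-1}$ is a hierarchy, and consider the inequality $u_{j}(x,z) \leq \max(u_{j}(x,y),u_{j}(y,z))$. If $B_{j}(x,y)=B_{j}(y,z)=0$, it is inherited from $u_{j-1}$. If both entries are positive, then $u_{j-1}$ is constant on $\{x,y,z\}^{2}$, and $B_{j}(x,z)$ is at least the smaller of the two entries. If $B_{j}(x,y)>0=B_{j}(y,z)$, then
\begin{equation*}
u_{j}(x,z) \leq u_{j-1}(x,z)=u_{j-1}(y,z)=u_{j}(y,z).
\end{equation*}
The remaining case is symmetric. This proves 1).

Suppose that $u$ is a hierarchy and that $v_{j}=(h,a_{1},\dots,a_{j})$. Then $W_{j}=a_{j}$, by Lemmas \ref{lem exact} and \ref{lem blocks}. Statement 2) of Lemma \ref{lem exact} and statement 4) of Lemma \ref{lem prox} imply that $v_{j-1}=\tilde{v}_{j}$, so that $\rho_{j}=0$ and $B_{j}=a_{j}$. By induction, (\ref{eq Phi}) is the formula for $u$ in Lemma \ref{lem exact}.

For 3), the constructions of Sections 1 and 2 involve only masses of sets and distributions of functions, so they commute with pullback. Pullback embeds $L^{2}(X)$ isometrically in $L^{2}(Z)$. For pulled back data, the functional (\ref{eq prox}) is not increased by projecting the values of $w$ to the corresponding subspace, or by averaging $w$ over the fibres. The minimizer on $Z$ is therefore the pullback of the minimizer on $X$.
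\end{proof}

\section{Stability}

\begin{lemma}\label{lem energy}
For all $v_{J},v'_{J}: X \to E_{J}$, we have
\begin{equation*}
\Vert \Phi_{J}(v_{J})-\Phi_{J}(v'_{J}) \Vert \leq C\sqrt{J+1}\,\Vert v_{J}-v'_{J} \Vert.
\end{equation*}
\end{lemma}

\begin{proof}
Run the construction on both inputs, and write
\begin{equation*}
e_{j}=\Vert v_{j}-v'_{j} \Vert, \qquad \alpha_{j}=\Vert \tilde{v}_{j}-\tilde{v}'_{j} \Vert, \qquad \beta_{j}=\Vert M_{j}-M'_{j} \Vert,
\end{equation*}
so that $e_{j}^{2}=\alpha_{j}^{2}+\beta_{j}^{2}$. Set
\begin{equation*}
\Delta_{j}=\Vert (\tilde{v}_{j}-P_{W_{j}}\tilde{v}_{j})-(\tilde{v}'_{j}-P_{W_{j}}\tilde{v}'_{j}) \Vert,
\end{equation*}
where the same weights $W_{j}$ appear in both terms. By Lemmas \ref{lem blocks} and \ref{lem prox}, changing the weights from $W_{j}$ to $W'_{j}$ moves the minimizer by at most
\begin{equation}\label{eq change}
2\kappa_{j}C_{0}\beta_{j}=\beta_{j}/\sqrt{2j}.
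\end{equation}
Statement 1) of Lemma \ref{lem prox} and the Cauchy-Schwarz inequality now give
\begin{equation*}
e_{j-1}^{2} \leq \Big(\sqrt{\alpha_{j}^{2}-\Delta_{j}^{2}}+\frac{\beta_{j}}{\sqrt{2j}}\Big)^{2}
\leq \Big(1+\frac{1}{2j}\Big)(e_{j}^{2}-\Delta_{j}^{2}).
\end{equation*}
It follows that $je_{j-1}^{2}+\frac{1}{2}e_{j}^{2}+j\Delta_{j}^{2} \leq (j+1)e_{j}^{2}$. These inequalities telescope, and so
\begin{equation}\label{eq telescope}
e_{0}^{2}+\sum_{j=1}^{J}\Big(\frac{1}{2}e_{j}^{2}+j\Delta_{j}^{2}\Big) \leq (J+1)e_{J}^{2}.
\end{equation}

By (\ref{eq change}), the two displacements at stage $j$ differ in norm by at most $\Delta_{j}+\beta_{j}/\sqrt{2j}$. Thus,
\begin{equation*}
m_{j}\Vert \rho_{j}-\rho'_{j} \Vert^{2} \leq \kappa_{j}^{-2}\Big(\Delta_{j}+\frac{\beta_{j}}{\sqrt{2j}}\Big)^{2}
\leq 16C_{0}^{2}\Big(j\Delta_{j}^{2}+\frac{1}{2}e_{j}^{2}\Big).
\end{equation*}
Combining this with (\ref{eq telescope}) gives
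\begin{equation}\label{eq total}
\Vert v_{0}-v'_{0} \Vert^{2}+\sum_{j=1}^{J}\big(\Vert M_{j}-M'_{j} \Vert^{2}+m_{j}\Vert \rho_{j}-\rho'_{j} \Vert^{2}\big) \leq C(J+1)e_{J}^{2}.
\end{equation}

It remains to bound the change in (\ref{eq Phi}) by the left side of (\ref{eq total}). The first term of (\ref{eq Phi}) changes by at most $2\Vert v_{0}-v'_{0} \Vert$. For the sum, treat the pairs $(M_{j},\rho_{j})$ as independent variables, and move each of them along the segment to $(M'_{j},\rho'_{j})$.

Write $B_{j}=g_{j} \wedge g_{j}$. Let $A_{j}(x)$ be the block of $M_{j}$ which contains $x$, or the empty set if $x$ is inactive. Then $\vert \sum_{j}\dot{B}_{j}(x,y) \vert \leq K(x,y)+K(y,x)$, where
\begin{equation*}
K(x,y)=\sum_{j}\vert \dot{g}_{j}(x) \vert\,1_{A_{j}(x)}(y).
\end{equation*}
The set $A_{i}(x) \cap A_{j}(x)$ has mass at most $1.03\,q^{-\vert i-j \vert/2}\sqrt{m_{i}m_{j}}$. Expanding the square and summing a geometric series gives
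\begin{equation*}
\Vert K \Vert^{2} \leq C\sum_{j}m_{j}\Vert \dot{g}_{j} \Vert^{2}
\leq C\sum_{j}\big(\Vert \dot{M}_{j} \Vert^{2}+m_{j}\Vert \dot{\rho}_{j} \Vert^{2}\big),
\end{equation*}
where the last step is Lemma \ref{lem blocks}. Integrate along the segment and apply (\ref{eq total}).
\end{proof}

A {\it coupling} of finite probability spaces $X$ and $Y$ is a probability measure $\nu$ on $X \times Y$ with the given marginals. Dissimilarities $d$ on $X$ and $d'$ on $Y$ both pull back to the support of $\nu$, and we write $\Vert d-d' \Vert_{\nu}$ for the mean square distance there. The minimum over all couplings is the Gromov-Wasserstein distance $\GW_{2}(d,d')$, up to the factor $1/2$ in \cite{M}. The distances $\GW_{p}$ are defined in the same way with $L^{p}$ norms.

\begin{theorem}\label{th main}
Suppose that $d$ and $d'$ are dissimilarities on $X$ and $Y$, with values in a common interval of length $D$, and that all points of $X$ and $Y$ have mass at least $1/n$. Suppose that $\nu$ is a coupling, and write $\delta=\Vert d-d' \Vert_{\nu}$. Then
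\begin{equation*}
\Vert H(d)-H(d') \Vert_{\nu} \leq C\delta\sqrt{\log\big(1+\min(n,D/\delta)\big)},
\end{equation*}
where the right side is $0$ if $\delta=0$. The same inequality holds with $\GW_{2}$ in place of $\Vert \cdot \Vert_{\nu}$ on both sides.
\end{theorem}

\begin{proof}
We can work on the support of $\nu$, by Lemma \ref{lem retract}, and we can assume that $\delta>0$. Lemmas \ref{lem analysis} and \ref{lem energy} give
\begin{equation}\label{eq HJ}
\Vert H_{J}(d)-H_{J}(d') \Vert \leq C\sqrt{J+1}\,\delta
\end{equation}
for every $J$.

Let $J$ be least such that $qm_{J} \leq 1/n$. The layer decompositions are pulled back from $X$ and $Y$, so they vanish beyond $J$. Then $H=H_{J}$ on both inputs, and $J+1 \leq C\log(1+n)$. This is the first bound.

For the second, recall that $H_{i-1}(d)=\Phi_{i}(h,a_{1},\dots,a_{i-1},0)$. Lemma \ref{lem energy} and (\ref{eq small}) imply that
\begin{equation*}
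\Vert H(d)-H_{J}(d) \Vert \leq CD\sum_{i>J}\sqrt{(i+1)m_{i}} \leq CD\sqrt{J+1}\,q^{-J/2}
\end{equation*}
for every $J$, and similarly for $d'$. Let $J$ be least such that $q^{-J/2} \leq \delta/D$. Since $\delta \leq D$, we have $J+1 \leq C\log(1+D/\delta)$. Now apply (\ref{eq HJ}).

The last statement follows by choosing an optimal coupling for $d$ and $d'$.
\end{proof}

Layers which are long and heavy therefore survive a perturbation, up to a small change in their underlying sets.

\begin{corollary}\label{cor layers}
Write $\varepsilon$ for the bound of Theorem \ref{th main}. Suppose that $r>0$, and that $Q$ is a cluster of $H(d)$ at all parameters in $[s-r,s+r)$. Then there is a set $Q' \subset Y$, which is either empty or a cluster of $H(d')$ at $s$, such that
\begin{equation*}
\nu\big((Q \times Y)\,\triangle\,(X \times Q')\big) \leq \frac{\varepsilon^{2}}{r^{2}\mu(Q)}.
\end{equation*}
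\end{corollary}

\begin{proof}
Pull everything back to the support of $\nu$, and write $[x]'_{s}$ for the clusters of $H(d')$. If $x \in Q$ and $y \in Q\,\triangle\,[x]'_{s}$, then $H(d)$ and $H(d')$ differ by at least $r$ at $(x,y)$. The set of these pairs has mass at most $\varepsilon^{2}/r^{2}$. Take $Q'=[x]'_{s}$, for the point $x \in Q$ which minimizes the mass of the symmetric difference.
\end{proof}

\begin{remark}
Suppose that $X \subset Y$ are metric spaces of diameter at most $D$, with uniform measures, and that $Y \setminus X$ has mass $t>0$ in $Y$. There is a coupling which puts mass $1-t$ on the diagonal, and it has $\delta \leq D\sqrt{2t}$. The function $\delta\sqrt{\log(1+D/\delta)}$ is increasing in $\delta$, so we can take $\varepsilon=CD\sqrt{t\log(1+1/t)}$ in Corollary \ref{cor layers}. There is no condition on Hausdorff distance, or on the spacing of the layer parameters.

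Theorem \ref{th main} also shows that $H(d)$ stays close to the data. For the uniform measure on $n \geq 2$ points and any hierarchy $u$, we have $H(u)=u$, and so
\begin{equation*}
\Vert H(d)-d \Vert \leq (1+C\sqrt{\log n})\,\Vert d-u \Vert.
\end{equation*}
\end{remark}

\section{Lower bounds}

In this section $X$ has $n$ points and the uniform measure. A {\it method} on $X$ is any rule $F$ which assigns a hierarchy $F(d)$ on $X$ to each metric $d$ on $X$, such that $F(u)=u$ for all ultrametrics $u$.

The obstruction to stability comes from a chain of layers whose cardinalities grow geometrically. A pair of points can be moved from the bottom of the chain to the top along a short segment of metrics. A path of nearby hierarchies has to carry the pair through the layers one at a time.

\begin{theorem}\label{th lower}
Suppose that $1<p<\infty$. There is a constant $c_{p}>0$ such that the following holds for all sufficiently large $n$ and all $0<\delta \leq n^{-3}$. For every method $F$ on $X$, there are metrics $d$ and $d'$ of diameter at most $1$ with
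\begin{equation*}
\Vert d-d' \Vert_{L^{p}}=\delta \quad \text{and} \quad \GW_{p}(F(d),F(d')) \geq c_{p}\,\delta\,(\log n)^{1-1/p}.
\end{equation*}
\end{theorem}

\begin{proof}
Write $r^{v}_{x}(k)$ for the $k$-th smallest entry in the row of a dissimilarity $v$ at $x$. Define a pseudometric $S$ by
\begin{equation*}
S(v,v')^{p}=\min_{\pi}\sum_{x}\sum_{k}\vert r^{v}_{x}(k)-r^{v'}_{\pi x}(k) \vert^{p},
\end{equation*}
where $\pi$ ranges over the permutations of $X$. Then $S \leq n^{2/p}\GW_{p}$, which is a lower bound of M\'emoli \cite{M}. Indeed, sorting gives the best coupling of two rows, and every coupling of $X$ with itself is an average of permutations.

Set $J=\lfloor \frac{1}{2}\log_{4}n \rfloor$, $n_{0}=\lfloor \sqrt{n}/4 \rfloor$ and $n_{j}=4^{j}n_{0}$. Choose subsets $A_{0} \subset \dots \subset A_{J}$ of $X$, where $A_{j}$ has $2n_{j}$ points, and choose two points $x_{0},x_{1}$ outside $A_{J}$. For a number $\eta>0$, set
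\begin{equation*}
\gamma_{j}=4^{-j/p}\eta, \qquad l_{0}=3/4, \qquad l_{j+1}=l_{j}+2\gamma_{j}, \qquad s_{j}=l_{j}+\gamma_{j}.
\end{equation*}

Give the points of $A_{j} \setminus A_{j-1}$ the height $l_{j}$, where $A_{-1}=\emptyset$, and give all other points the height $l_{J+1}$. Define an ultrametric $u$ by letting the distance between distinct points be the larger of their heights, except that $u(x_{0},x_{1})=1/4$. Define $u'$ in the same way, after lowering the heights of $x_{0}$ and $x_{1}$ to $l_{0}$.

Write $\varepsilon=n^{2/p}\delta \leq 1/n$, and choose $\eta$ such that $\Vert u-u' \Vert_{L^{p}}=J\delta$. This means that
\begin{equation*}
(J\varepsilon)^{p}=4\sum_{j=0}^{J}\vert A_{j} \setminus A_{j-1} \vert\,(l_{J+1}-l_{j})^{p}.
\end{equation*}
Put $\omega=\eta n_{0}^{1/p}$. Each term of the sum is at most a constant times $\omega^{p}$, where the constant depends on $p$, and the first term is at least $\omega^{p}$. Thus,
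\begin{equation}\label{eq omega}
c'_{p}J^{1-1/p}\varepsilon \leq \omega \leq J\varepsilon
\end{equation}
for some $c'_{p}>0$. In particular $\eta \leq J/n$, so $u$ and $u'$ have diameter at most $1$ for large $n$.

Divide the segment from $u'$ to $u$ into $J$ equal steps, with endpoints $d_{0},\dots,d_{J}$. These are metrics. Write $v_{i}=F(d_{i})$, so that $v_{0}=u'$ and $v_{J}=u$. By (\ref{eq omega}), it suffices to show that $S(v_{i-1},v_{i}) \geq \omega$ for some $i$. Suppose not. Then
\begin{equation}\label{eq near}
S(v_{i},u)<J\omega \leq J^{2}/n<1/10
\end{equation}
for all $i$.

The second smallest entry in a row of $u$ is $1/4$ for two points, and is at least $3/4$ for the rest. By (\ref{eq near}), it is less than $0.35$ for exactly two points of $v_{i}$, and exceeds $0.65$ for the rest. Call these two points {\it marked}. A marked point $x$ has $v_{i}(x,y)<0.35$ for some $y \neq x$. Then $v_{i}(y,y)<0.35$, so $y$ is the other marked point. The marked points therefore share their clusters at all parameters $s_{j}$. Any permutation which realizes $S(v_{i-1},v_{i})$ takes marked points to marked points.

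We claim that no cluster of $v_{i}$ at $s_{j}$ has cardinality in $[n_{j}/8,n_{j})$, for $0 \leq j \leq J$. Each row of $u$ has either at most two entries less than $s_{j}+\gamma_{j}$, or at least $2n_{j}$ entries which are at most $s_{j}-\gamma_{j}$. The sorted row of a point in such a cluster would therefore differ from every sorted row of $u$ by at least $\gamma_{j}$, in at least $n_{j}/16$ places. This would give
\begin{equation*}
S(v_{i},u)^{p} \geq \frac{n_{j}}{8}\cdot\frac{n_{j}}{16}\,\gamma_{j}^{p} \geq \frac{n_{0}}{128}\,\omega^{p},
\end{equation*}
which contradicts (\ref{eq near}) as soon as $n_{0} \geq 128J^{p}$.

Let $\iota(i)$ be the least $j \leq J$ such that the cluster of the marked points of $v_{i}$ at $s_{j}$ has at least $n_{j}$ elements, and set $\iota(i)=J+1$ if there is no such $j$. Then $\iota(0)=0$ and $\iota(J)=J+1$. It follows that there is a step with $\iota(i-1)=j$ and $\iota(i) \geq j+2$.

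The marked points of $v_{i-1}$ have $r(k) \leq s_{j}$ for $k \leq n_{j}$. By the claim, the cluster of the marked points of $v_{i}$ at $s_{j+1}$ has fewer than $n_{j+1}/8=n_{j}/2$ elements. These points therefore have $r(k)>s_{j+1}>s_{j}+\gamma_{j}$ for $k \geq n_{j}/2$. Adding the contributions of the two marked points gives
\begin{equation*}
S(v_{i-1},v_{i})^{p} \geq n_{j}\gamma_{j}^{p}=\omega^{p},
\end{equation*}
which is a contradiction.
\end{proof}

\begin{corollary}\label{cor opt}
For $n \geq 2$, the least Lipschitz constant of a retraction from the metrics on $n$ points onto the ultrametrics, for the mean square distance, lies between $c\sqrt{\log n}$ and $C\sqrt{\log n}$ for absolute constants $c,C>0$.

The modulus $\delta\sqrt{\log(1+1/\delta)}$, which Theorem \ref{th main} gives for metrics of diameter at most $1$ on sets of all sizes, cannot be improved by more than a constant factor as $\delta \to 0$, for any choice of methods.
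\end{corollary}

\begin{proof}
The Gromov-Wasserstein distance is at most the mean square distance. Both lower bounds therefore follow from Theorem \ref{th lower} with $p=2$. For the second, take $n=\lfloor \delta^{-1/3} \rfloor$. For small $n$, use the fact that a retraction has Lipschitz constant at least $1$.

For the upper bound, we adjust $H(d)$ so that it is an ultrametric. Let $d_{\min}$ be the least distance between distinct points. Replace each off-diagonal entry of $H(d)$ by its maximum with $d_{\min}/n$, and replace the diagonal by zero. This preserves the hierarchy inequality and fixes ultrametrics. It adds at most $1$ to the Lipschitz constant, since $\vert d_{\min}-d'_{\min} \vert \leq n\Vert d-d' \Vert$.
\end{proof}

Say that two dissimilarities on $X$ are {\it $\delta$-close} if they differ by at most $\delta$ on $Z \times Z$, for some $Z \subset X$ of mass at least $1-\delta$. This is closeness in the Prokhorov sense. The last result shows that it cannot replace mean square distance in Theorem \ref{th main}, with any modulus of continuity that is independent of $n$.

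\begin{theorem}\label{th prok}
For every $\delta>0$ there are $\delta$-close metrics $d$ and $u$ of diameter at most $2$ on a finite set $X$, such that $F(d)$ and $F(u)$ are not $\frac{1}{10}$-close for any method $F$ which commutes with permutations of $X$.
\end{theorem}

\begin{proof}
Fix an integer $K \geq \max(2,3/\delta)$, and let $n$ be a large prime. Take $X=\mathbb{Z}/n$, write $\vert x-y \vert$ for cyclic distance, and set
\begin{equation*}
d(x,y)=1+\frac{\log\vert x-y \vert}{\log n}
\end{equation*}
for $x \neq y$. This is a metric, since its non-zero values lie in $[1,2]$. The hierarchy $F(d)$ is invariant under translation, so its clusters at any parameter are the cosets of a subgroup. It follows that $F(d)$ is constant off the diagonal.

Let $b=\lceil n^{1/K} \rceil$, and write the elements $0,\dots,n-1$ of $X$ with $K$ digits in base $b$. For $x \neq y$, set $u(x,y)=1+i/K$, where $i$ is least such that $\lfloor x/b^{i} \rfloor=\lfloor y/b^{i} \rfloor$. This is an ultrametric.

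Let $Z$ be the set of points with no zero digit. Its complement has mass at most $Kb^{K-1}/n$, which tends to zero. For distinct $x,y \in Z$ we have $b^{i-2} \leq \vert x-y \vert \leq b^{i}$, and so $\vert d-u \vert \leq 3/K$ on $Z \times Z$ for large $n$. Thus, $d$ and $u$ are $\delta$-close.

For large $n$, every set of mass at least $9/10$ contains a pair with $u=1+1/K$ and a pair with $u=2$, by the pigeonhole principle. It follows that $F(u)=u$ is not $\frac{1}{10}$-close to any dissimilarity which is constant off the diagonal.
\end{proof}

\end{document}
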